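# The Exact Link Condition for Convergence of Traffic Equilibration With Convex Marginal Costs

Claude

*Autonomous unpublished manuscript*

The equilibration algorithm of Dafermos and Sparrow is studied for strictly convex, twice continuously differentiable link costs. Take any class of links which have convex marginal costs and which include all quadratic links. The algorithm converges on every network built from this class if and only if each cost $c$ satisfies $c(y)\le c(x)+c'(x)(y-x)+c''(x)(y-x)^2$ over the range of loads of its link. A single link violating the inequality can be surrounded by quadratic links so that, for a suitable order of the origin-destination pairs, the algorithm has an attracting cycle. Such cycles also occur with BPR travel times of any exponent greater than one. For these, no damping factor and no number of inner steps, fixed independently of the network, excludes cycling.

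Key words: Attracting cycle; equilibration; Newton step; traffic assignment.

## Introduction

Both the system optimal and the user optimal traffic pattern of a road network minimize a sum of convex functions of the link loads [2]. A simple way to seek the minimum is to take the origin-destination pairs in turn and move flow from the dearest used path to the cheapest path, the amount being given by one Newton step. This is the operator $E_{ndsj}$ of Dafermos and Sparrow [1]. The same shift between two routes is the basic operation of gradient projection, Algorithm B and TAPAS [4, 5, 6]; see [7, sec. 5.2].

The most general convergence result of [1], Theorem (2.6) there, assumes that

$$\max_{I_a}c_a''<2\min_{I_a}c_a'' \tag{0.1}$$

on every link $a$, where $I_a$ is the interval of feasible loads. The travel time functions of the Bureau of Public Roads (BPR) [3] violate (0.1) on every used link which can be emptied. One would therefore like to know how far the assumption can be relaxed, and whether it is needed at all for these functions.

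Related work gives sufficient conditions. When each pair has two paths, the algorithm is a projected form of nonlinear successive relaxation, which Schechter [8] and Brewster and Kannan [9] analyzed by restricting the relaxation factor. Karimireddy, Stich and Jaggi [10] proved convergence of damped Newton methods under a bound on ratios of second derivatives. Gower, Kovalev, Lieder and Richtárik [11] weakened that bound to an inequality which they call relative smoothness. With a line search and a single pair, the algorithm becomes the pairwise Frank-Wolfe method studied in [13]. In the other direction, Powell [14] and Bolte and Pauwels [15] gave nonconvergent examples of cyclic coordinate minimization. Their examples concern exact minimization, under which the objective never rises.

We show that (0.1) can be replaced by the weaker inequality

$$c_a(y)\le c_a(x)+c_a'(x)(y-x)+c_a''(x)(y-x)^2,\qquad x,y\in I_a, \tag{0.2}$$

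provided that on each link the marginal cost is convex or the inequality is strict for $x\ne y$. We also show that no condition on individual links which admits the quadratic costs can admit a single violation of (0.2).

Inequality (0.2) is the relative smoothness of [11], with constant 2, imposed link by link, and its use to obtain descent is standard. Our main contribution is the converse, which we have not found in the literature. That one step may increase the total cost does not by itself prevent convergence, as appendix II shows. We build a network which stores the increase, loses almost none of it, and uses it to repeat the offending step forever. The underlying energy balance is suggested by Willems' theory of dissipative systems [16], although no result of that theory is used.

Section 1 contains the positive part. Section 1.1 fixes notation, section 1.2 formulates the condition, and section 1.3 proves convergence. The proof in [1] relies on continuity of the operator, which fails (appendix I), so we argue differently.

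Section 2 contains the converse. Section 2.1 introduces two kinds of periodic motion, one of a network and one of a single link. Section 2.2 constructs the first from the second. Section 2.3 deduces the exact criterion, Theorem (2.4), and section 2.4 treats BPR networks. Section 2.5 compares the criterion with (0.1) and states its limits.

## 1. The Equilibration Operator and Its Convergence

### 1.1. Generalities

We are given a finite directed graph and a set of ordered pairs of nodes. Each pair $w$ has a demand $d_w>0$ and a nonempty set $\mathcal P_w$ of allowable simple paths. A *feasible pattern* $f$ splits each $d_w$ into nonnegative flows $f_p$, $p\in\mathcal P_w$. The *load* $x_a$ of a link is the total flow on the paths containing it.

Let $\phi_a$ be the total demand of the pairs all of whose allowable paths contain $a$. Let $\Phi_a$ be the total demand of the pairs with at least one such path. The load always lies in the *range* $I_a=[\phi_a,\Phi_a]$.

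Each cost $c_a$ is assumed strictly convex and twice continuously differentiable on an interval containing $I_a$. We call $(c_a,I_a)$ the *type* of the link. A link is *quadratic* if $c_a(x)=g_ax^2+h_ax$ with $g_a>0$, $h_a\ge0$. Put

$$C(f)=\sum_a c_a(x_a),\qquad \mu_p=\sum_{a\in p}c_a'(x_a).$$

All minimizers of $C$ have the same loads. A feasible pattern is a minimizer if and only if every used path has the least marginal cost $\mu_p$ among the paths of its pair [1, Theorems (1.1), (1.2)].

For travel times $t_a$, the user optimum corresponds to $c_a'=t_a$ and the system optimum to $c_a(x)=xt_a(x)$. A *BPR link of exponent* $k>1$ is one with

$$c_a'(x)=t_{0a}+b_ax^k,\qquad t_{0a},b_a>0. \tag{1.1}$$

In either problem, these are exactly the marginal costs arising from travel times $t_0[1+0.15(x/\text{capacity})^k]$.

Fix a factor $\theta\in(0,2)$ and an integer $s\ge1$. A *step* for $w$ selects a path $p\in\mathcal P_w$ of least marginal cost and a used path $q\in\mathcal P_w$ of greatest marginal cost. If $\mu_q=\mu_p$, nothing moves. Otherwise the amount

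$$\delta=\min\Big\{f_q,\ \theta\,\frac{\mu_q-\mu_p}{H}\Big\},\qquad H=\sum_{a\in p\triangle q}c_a''(x_a), \tag{1.2}$$

is moved from $q$ to $p$. Here $p\triangle q$ is the set of links on exactly one of the two paths, and $\delta=f_q$ if $H=0$.

A *sweep* $E$ visits each pair once, in a fixed order, and makes $s$ consecutive steps at each visit. The operator $E_{ndsj}$ of [1] is the case $\theta=s=1$. We say that $E$ *converges* on a network if the loads tend to the optimal loads for every order of the pairs, every initial feasible pattern, and every way of breaking ties.

### 1.2. Formulation of the Link Condition

For a cost $c$ define

$$S(x,y)=\frac1\theta\,c''(x)(y-x)^2-\big[c(y)-c(x)-c'(x)(y-x)\big]. \tag{1.3}$$

**DEFINITION (1.1):** A type $(c,I)$ is *admissible* if $S\ge0$ on $I\times I$. It is *strictly admissible* if, in addition, $S(x,y)>0$ for $x\ne y$.

For $\theta=1$, admissibility is (0.2). By Taylor's formula,

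$$S(x,y)=(y-x)^2\Big[\frac{c''(x)}\theta-\int_0^1(1-\sigma)\,c''\big(x+\sigma(y-x)\big)\,d\sigma\Big]. \tag{1.4}$$

In particular, quadratic links are strictly admissible, since $\theta<2$.

For $k>1$ put

$$J_k(\lambda)=\int_0^1(1-\sigma)\big(1+\sigma(\lambda-1)\big)^{k-1}d\sigma .$$

This function is continuous, strictly increasing and unbounded on $[0,\infty)$, and $J_k(1)=1/2$. Let $\lambda_k>1$ be the root of $J_k(\lambda)=1$.

**THEOREM (1.1):** *Let $\theta=1$. Each of the following conditions on $I$ makes $(c,I)$ strictly admissible:*

1. *$\max c''<2\min c''$;*
2. *$c''$ is convex and $\max c''<4\min c''$;*
3. *$c''$ is positive and $1/c''$ is concave.*

*A BPR link of exponent $k$ and range $[\phi,\Phi]$ is admissible if and only if $\Phi\le\lambda_k\phi$.*

**PROOF:** In case 1 the integral in (1.4) is at most $\frac12\max c''<c''(x)$. In case 2 it is at most $\frac13c''(x)+\frac16c''(y)<c''(x)$. In case 3, concavity gives $1/c''(x+\sigma(y-x))>(1-\sigma)/c''(x)$ for $\sigma>0$, so the integrand is less than $c''(x)$.

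For a BPR link and $x>0$, the bracket in (1.4) equals $c''(x)[1-J_k(y/x)]$. For $x=0<y$ it is negative. The last assertion follows. Q.E.D.

Case 3 puts no bound on $\max c''/\min c''$. It covers, for example, $c'(x)=1-\log(1-x)$ on every range contained in $[0,1)$.

### 1.3. Study of Convergence

**THEOREM (1.2):** *Let $0<\theta<2$ and $s\ge1$. Suppose that every link of a network is admissible, and that one of the following holds:*

*(i) each link is strictly admissible or has a marginal cost which is convex on its range;*

*(ii) all links but one are strictly admissible.*

*Then $E$ converges on the network.*

**PROOF:** Consider a step of size $\delta>0$ leading from $f$ to $f'$. By (1.2), $\mu_q-\mu_p\ge H\delta/\theta$. Hence

$$C(f)-C(f')=\delta(\mu_q-\mu_p)-\frac{H\delta^2}{\theta}+\sum_{a\in p\triangle q}S_a(x_a,x_a')\ \ge\sum_{a\in p\triangle q}S_a(x_a,x_a')\ge0. \tag{1.5}$$

We first show that the step sizes tend to zero. Suppose $c_a'$ is convex and $y<x$. Then $c_a''$ is nondecreasing, and $c_a''(x)>0$ by strict convexity of $c_a$. The integral in (1.4) is at most $c_a''(x)/2$, so $S_a(x,y)>0$.

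Two distinct simple paths with the same ends each have a link which the other lacks. Under (i) or (ii), every nonzero step therefore changes the load of a strictly admissible link, or lowers the load of a link with convex marginal cost. By compactness, for each $\delta_0>0$ the sum in (1.5) has a positive lower bound over all steps of size at least $\delta_0$. Since $C$ is bounded below, the step sizes tend to zero.

It remains to rule out stalling through small steps which empty a path. We count such steps, as Lin [12] does for support vector machines. Let $f^\infty$ be a limit point of the patterns at the ends of sweeps, and suppose it is not optimal. Then some pair $w$ has a path $p_0$ which is used at $f^\infty$ but is not cheapest there. Call a path of $w$ *dear* if it is not cheapest at $f^\infty$.

There are a neighborhood $V$ of $f^\infty$ and a number $\gamma>0$ such that, throughout $V$, the path $p_0$ is used and every dear path costs at least $\gamma$ more than every path of $w$ which is not dear. Let $\bar H>0$ bound all the sums $H$. A step for $w$ made in $V$ has $q$ dear, $p$ not dear, and

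$$\delta\ge\min\{f_q,\ \theta\gamma/\bar H\}.$$

Since the step sizes tend to zero, there are $|\mathcal P_w|$ consecutive sweeps during which the pattern stays in $V$ and all steps are smaller than $\theta\gamma/\bar H$. In these sweeps each step for $w$ empties a used dear path, and no dear path receives flow. This is impossible, because there are fewer than $|\mathcal P_w|$ dear paths.

Thus every limit point is optimal. The feasible set is compact and the optimal loads are unique, so the loads converge to them. Q.E.D.

## 2. Construction of Networks on Which the Operator Cycles

### 2.1. Generalities

In this section every pair has either one path or two disjoint paths. For a pair $w$ with two paths, let $y_w$ be the flow on the first. Let $G_w$ be the marginal cost of the first path minus that of the second, and let $H_w$ be the sum in (1.2). In our networks $H_w>0$ at every feasible pattern. A step is then

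$$y_w\mapsto\Pi_{[0,d_w]}\big(y_w-\theta G_w/H_w\big), \tag{2.1}$$

where $\Pi$ denotes projection onto an interval. The step is *strictly truncated* if $y_w-\theta G_w/H_w$ lies outside $[0,d_w]$.

**DEFINITION (2.1):** A feasible pattern $f^0$ starts a *locked cycle* of $P$ sweeps if

1. $E^Pf^0=f^0$;
2. $Ef^0$ and $f^0$ have different loads;
3. for every pair with two paths, its last step in these $P$ sweeps is strictly truncated.

**THEOREM (2.1):** *If $f^0$ starts a locked cycle, then $E^Pf=f^0$ for all feasible $f$ sufficiently near $f^0$, so the loads do not converge from any such $f$. Moreover, $f^0$ still starts a locked cycle after any sufficiently small uniform change of the functions $G_w,H_w$.*

**PROOF:** The $P$ sweeps consist of finitely many maps (2.1). Each intermediate pattern, and each quantity $y_w-\theta G_w/H_w$, therefore depends continuously on the initial pattern and on the functions $G_w,H_w$. After a small change, the last step of each pair is still strictly truncated at the same endpoint. These endpoints determine the final pattern, which is thus exactly $f^0$. Condition 2 persists by continuity. Q.E.D.

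We next isolate the motion of one link, of type $(c,I)$ with $I=[\phi,\Phi]$. Suppose its users have an alternative route whose marginal cost has a small slope $\epsilon>0$ and contains a price $u$ which we control. One step changes the load $z$ of the link to

$$\Psi(z,u)=\Pi_I\Big(z+\theta\,\frac{u-c'(z)-\epsilon z}{c''(z)+\epsilon}\Big). \tag{2.2}$$

Write $\Psi^s(z,u)$ for the result of $s$ steps at the same price.

**DEFINITION (2.2):** A *productive loop* for $(c,I)$ consists of $\epsilon>0$, an integer $P\ge3$, loads $z_0,\dots,z_P\in I$ and real prices $u_0,\dots,u_{P-1}$ such that

$$z_{n+1}=\Psi^s(z_n,u_n),\qquad z_0=z_{P-1}=z_P=\phi,\qquad u_{P-1}<c'(\phi), \tag{2.3}$$

$$\sum_{n=0}^{P-1}u_n(z_{n+1}-z_n)<0. \tag{2.4}$$

Inequality (2.4) says that, on balance, the users leave the alternative route at lower prices than those at which they return to it. We shall let other pairs generate the prices and use this surplus to keep moving.

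### 2.2. The Ring Network

Fix a productive loop, and read its indices modulo $P$. The network will consist of the given link, a *bridge* which serves as the alternative route, and a one-way *ring*. Many small pairs, called *helpers*, each use the ring during one sweep in every $P$. By leaving the bridge, some of them produce the prices $u_n$.

The ring serves two purposes. A gap in its load travels around it and tells each helper when to move. A slight variation of the helpers' demands spreads the surplus (2.4) over all of them.

#### a. Auxiliary Functions

Put

$$\bar u=\max_n u_n,\qquad U=1+\bar u-\min_n u_n,\qquad \alpha_n=(\bar u-u_n)/U\in[0,1).$$

Let $\chi$ be the indicator function of the union of the intervals $[n,n+\alpha_n)$, $n\in\mathbb Z$, and define

$$\beta(\tau)=\epsilon z_{\lfloor\tau\rfloor}+U\int_{\tau-1}^{\tau}\chi(\sigma)\,d\sigma,\qquad \omega(\tau)=\chi(\tau)\big[\beta(\tau+1)-\beta(\tau)\big].$$

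These functions have period $P$, and

$$\int_0^P\omega=\epsilon\sum_{n=0}^{P-1}\alpha_n(z_{n+1}-z_n)+U\int_0^1\!\!\int_0^P\chi(\tau)\big[\chi(\tau+\sigma)-\chi(\tau-\sigma)\big]\,d\tau\,d\sigma .$$

The inner integral vanishes by periodicity. Since $z_P=z_0$, (2.4) gives

$$\int_0^P\omega=-\frac\epsilon U\sum_{n=0}^{P-1}u_n(z_{n+1}-z_n)>0. \tag{2.5}$$

The function $\omega$ is bounded and piecewise continuous, so it has a continuous periodic minorant of positive mean. By the Weierstrass theorem there is a real trigonometric polynomial $\omega_1\le\omega$ of period $P$ with positive mean. Call this mean $4\gamma$. Then $v=4\gamma-\omega_1$ has mean zero, and

$$v+\omega\ge4\gamma>0. \tag{2.6}$$

Put $\ell=1/(P-1)$. There is a real trigonometric polynomial $\eta$ of period $P$ such that

$$\int_0^\ell(\ell-\sigma)\big[\eta(\tau+\sigma)-\eta(\tau-\sigma)\big]\,d\sigma=v(\tau). \tag{2.7}$$

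Indeed, the left side is a real linear operator which multiplies $e^{\mathrm i\xi\tau}$ by $2\mathrm i(\xi\ell-\sin\xi\ell)/\xi^2$. This factor is nonzero for $\xi\ne0$, and $v$ has no constant term.

Finally, let $\Lambda$ be the function of period $1+\ell$ which equals $\max\{\ell-|\sigma|,0\}$ for $|\sigma|\le(1+\ell)/2$. It also has period $P=(P-1)(1+\ell)$, and it vanishes for $\ell\le|\sigma|\le1$. We claim that

$$\int_{\nu-1}^{\nu}\Lambda=\begin{cases}\ell^2/2,&\nu=0,1,\\ \ell^2,&\nu=2,\dots,P-1.\end{cases} \tag{2.8}$$

The integral over the full period $[\nu-1,\nu+\ell]$ is $\ell^2$. The omitted interval $[\nu,\nu+\ell]$ is congruent modulo $1+\ell$ to $[-\nu\ell,-(\nu-1)\ell]$. It contributes $\ell^2/2$ for $\nu=0,1$. For the other values of $\nu$ it lies in $[-1,-\ell]$ and contributes nothing. This proves (2.8).

#### b. The Network

Let $r$ be a large integer, and set

$$N=(P-1)r,\qquad R=Pr,\qquad \kappa=N^{-1/2}.$$

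All estimates below refer to $r\to\infty$, with the objects of part a held fixed. They are uniform over helpers and steps.

The graph has three parts with no node in common: a *test link* with cost $c$, a bridge consisting of one link, and a directed ring of $R$ links numbered consecutively modulo $R$. All other links are *ramps*. Each of the following pairs has its own origin, destination and ramps.

- The *main pair* has demand $\Phi-\phi$. Its first path is a ramp, the test link and a ramp. Its second path is a ramp, the bridge and a ramp.

- Helper $j$, for $j=0,\dots,NP-1$, has demand
$$m_j=\frac{U}{\epsilon N}\big(1+\kappa\,\eta(\tau_j)\big),\qquad \tau_j=j/N,$$
which is positive for large $r$. Its first path is a ramp, the ring links $j,\dots,j+r-1$ and a ramp. Put $\chi_j=\chi(\tau_j)$. If $\chi_j=1$, its second path is a ramp, the bridge and a ramp. If $\chi_j=0$, its second path consists of two ramps meeting at a private node.

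If $\phi>0$, we add a pair of demand $\phi$ between the ends of the test link. The test link then has range $I$. Helper indices are read modulo $NP$, which is a multiple of $R$.

The private origins have no entering links and the private destinations have no leaving links. Hence the listed paths are the only paths of the graph joining these pairs. Also, every link is the only path between its two ends.

Give the bridge the marginal cost $\epsilon x$, and each ring link the marginal cost $gx$, where $g=\epsilon/(\kappa UN)$. For the moment give the ramps constant nonnegative marginal costs. Since each of the two paths of a pair has its own ramps, we can prescribe the constant term of each $G_w$ freely.

Let $z$ be the load of the test link and $y_j$ the ring flow of helper $j$. The bridge carries $\Phi-z+\sum_i\chi_i(m_i-y_i)$. Helpers $i$ and $j$ share $N\Lambda(\tau_i-\tau_j)$ ring links. We may therefore arrange that, for the main pair,

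$$G=c'(z)+\epsilon z-\Big(\bar u-\epsilon\sum_i\chi_iy_i\Big),\qquad H=c''(z)+\epsilon, \tag{2.9}$$

and, for helper $j$,

$$G_j=e_j+gN\sum_i\Lambda(\tau_i-\tau_j)\,y_i+\chi_j\,\epsilon\Big(z+\sum_i\chi_iy_i\Big),\qquad H_j=gr+\chi_j\epsilon. \tag{2.10}$$

To choose the constants $e_j$, define for $\nu=0,\dots,P-1$

$$A_\nu(\tau)=\int_{\nu-1}^{\nu}\Lambda(\sigma)\big[\kappa^{-1}+\eta(\tau+\sigma)\big]d\sigma+\chi(\tau)\beta(\tau+\nu).$$

By (2.6), (2.7) and (2.8), $A_1-A_0=v+\omega\ge4\gamma$. For $\nu\ge2$, (2.8) gives $A_\nu-A_0=\ell^2/(2\kappa)+O(1)$, which exceeds $4\gamma$ for large $r$. We take $e_j=-A_0(\tau_j)-2\gamma$, so that

$$e_j+A_0(\tau_j)=-2\gamma,\qquad e_j+A_\nu(\tau_j)\ge2\gamma\quad(1\le\nu\le P-1). \tag{2.11}$$

A sweep visits the helpers in increasing order of $j\bmod N$, with ties in any fixed order, and then visits the main pair. Visits to pairs with one path have no effect.

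#### c. The Cycle

Let *block* $n$ consist of the helpers $nN,\dots,nN+N-1$. In the pattern $f^0$, the test link has load $\phi$, block $P-1$ is entirely on the ring, and all other helpers are entirely off it.

Consider the following *scheduled run* of sweeps $n=0,\dots,P-1$ from $f^0$. In sweep $n$, at the first step of its visit, each helper of block $n$ moves entirely onto the ring and each helper of block $n-1$ moves entirely off it. Helpers make no other moves. The main pair obeys (2.1). We shall show that the helpers also obey (2.1).

When the main pair is visited in sweep $n$, exactly block $n$ is on the ring. By (2.9), the successive loads of the test link satisfy $\tilde z_0=\phi$ and $\tilde z_{n+1}=\Psi^s(\tilde z_n,\tilde u_n)$, where

$$\tilde u_n=\bar u-\epsilon\sum_{j\in\text{block }n}\chi_jm_j=\bar u-U\alpha_n+o(1)=u_n+o(1).$$

Continuity of $\Psi$ gives $\tilde z_n=z_n+o(1)$ for $n\le P$. By (2.3), $z_{P-1}=\phi$ and $u_{P-1}<c'(\phi)$. For large $r$, all steps of the last visit of the main pair are therefore strictly truncated at $\phi$. Thus $\tilde z_P=\phi$ exactly, and the scheduled run ends at $f^0$.

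Now consider any step of helper $j$ in sweep $n$. Let $\nu\in\{0,\dots,P-1\}$ be congruent to $n-\lfloor\tau_j\rfloor$ modulo $P$, and put $j'=j+\nu N$. By the order of the visits, the helpers on the ring are

$$j'-N+1,\ \dots,\ j'-1,$$

possibly together with $j'-N$, $j'$, or both. The ring term in (2.10) equals

$$\frac1N\sum_{i\text{ on the ring}}\Lambda(\tau_i-\tau_j)\big[\kappa^{-1}+\eta(\tau_i)\big].$$

Apart from its end terms, this is a Riemann sum of mesh $1/N$ for the integral in $A_\nu(\tau_j)$. The integrand and its Lipschitz constant are $O(\kappa^{-1})$, so the error is $O(1/(\kappa N))=o(1)$.

Since $\chi$ has finitely many jumps in a period, we have likewise

$$\epsilon\sum_i\chi_iy_i=U\int_{\tau_j+\nu-1}^{\tau_j+\nu}\chi+O(\kappa+1/N).$$

The current load of the test link is $\tilde z_n=z_{\lfloor\tau_j+\nu\rfloor}+o(1)$. Altogether,

$$G_j=e_j+A_\nu(\tau_j)+o(1).$$

By (2.11), for large $r$ we have $G_j\le-\gamma$ if $\nu=0$ and $G_j\ge\gamma$ otherwise. Moreover $H_j=O(N^{1/2})$ and $m_j=O(1/N)$, so $\theta\gamma/H_j>m_j$ for large $r$. The step (2.1) is therefore strictly truncated. It gives $y_j=m_j$ if $\nu=0$ and $y_j=0$ otherwise, which is what the schedule prescribes.

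By induction over the steps, the scheduled run is the actual run. The ring ramps of helper $0$ have different loads in $f^0$ and $Ef^0$. Hence $f^0$ starts a locked cycle.

Fix such an $r$. By Theorem (2.1), the cycle survives the addition of a small positive quadratic term to the cost of every ramp. We have proved the following.

**THEOREM (2.2):** *Let $0<\theta<2$ and $s\ge1$, and suppose that $(c,I)$ has a productive loop. Then there are a network and an order of its pairs for which $E$ has a locked cycle. One link has type $(c,I)$ and all others are quadratic. In the whole graph, each pair is joined either by one path or by exactly two paths, which are disjoint. Each link is the only path between its ends.*

### 2.3. The General Model

Let $s=1$ and suppose that $(c,I)$ is not admissible, say $S(x,y)<0$. Form a sequence $z_0,\dots,z_P$ which goes from $\phi$ to $x$ in $M$ equal moves, jumps to $y$, returns to $\phi$ in $M$ equal moves, and then stays at $\phi$ for one move. Write $\Delta_n=z_{n+1}-z_n$.

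By (1.4), each small move has $S(z_n,z_{n+1})=O(M^{-2})$. We can therefore fix $M$ so that

$$\sum_nS(z_n,z_{n+1})=S(x,y)+O(1/M)<0 .$$

Take $u_{P-1}=c'(\phi)-1$ and

$$u_n=c'(z_n)+\epsilon z_n+\frac{c''(z_n)+\epsilon}{\theta}\,\Delta_n,\qquad n<P-1. \tag{2.12}$$

Then (2.3) holds. The differences $c(z_{n+1})-c(z_n)$ sum to zero, so (1.3) gives

$$\sum_nu_n\Delta_n=\sum_nS(z_n,z_{n+1})+\epsilon\sum_n\big(z_n\Delta_n+\Delta_n^2/\theta\big).$$

This is negative for small $\epsilon$. We thus have a productive loop, and Theorem (2.2) applies.

**THEOREM (2.3):** *Let $0<\theta<2$ and $s=1$. If $(c,I)$ is not admissible, then there is a network with one link of type $(c,I)$ and all others quadratic on which, for a suitable order of the pairs, $E$ has a locked cycle.*

Together with section 1, this gives the main result. For $\theta=1$ it concerns the unmodified operator of [1].

**THEOREM (2.4):** *Let $0<\theta<2$ and $s=1$.*

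*(a) Let $\mathcal K$ be a family of link types with convex marginal costs which contains all quadratic types. Then $E$ converges on every network whose link types belong to $\mathcal K$ if and only if every member of $\mathcal K$ is admissible.*

*(b) Let $(c,I)$ be any link type, whether or not $c'$ is convex. Then $E$ converges on every network with one link of this type and all others quadratic if and only if $(c,I)$ is admissible.*

**PROOF OF SUFFICIENCY:** Apply Theorem (1.2), with hypothesis (i) for (a) and hypothesis (ii) for (b).

**PROOF OF NECESSITY:** For a type which is not admissible, Theorem (2.3) gives a network of the required kind with a locked cycle. On this cycle the loads do not converge. Q.E.D.

### 2.4. The BPR Model

The quadratic links are not essential to the construction. Also, for BPR costs, damping or repeating the Newton step does not remove the cycles.

**THEOREM (2.5):** *Fix $k>1$, and consider networks all of whose links are BPR links of exponent $k$.*

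*(a) Let $\theta=s=1$ and $\lambda\ge1$. Then $E$ converges on every such network with $\Phi_a\le\lambda\phi_a$ for all links if and only if $\lambda\le\lambda_k$.*

*(b) For every $\theta\in(0,1]$ and every $s\ge1$, there is such a network on which, for a suitable order of the pairs, $E$ has a locked cycle.*

**PROOF:** We first convert a network from Theorem (2.2) whose test link is a BPR link of exponent $k$. For each quadratic link $a$, add a pair of demand $B$ between its ends, and replace its marginal cost $h_a+2g_ax$ by

$$t_{0a}+\frac{2g_aB}{k}\Big(\frac xB\Big)^k .$$

Each new pair has only one path. At the load $B+x$, with $x$ in the old range, the new marginal cost and its derivative are

$$t_{0a}+\frac{2g_aB}{k}+2g_ax+O(1/B)\qquad\text{and}\qquad 2g_a+O(1/B).$$

Each path of a pair with two paths has its own ramps. We can therefore choose the constants $t_{0a}>0$ so that the terms $t_{0a}+2g_aB/k$ contribute to each $G_w$ exactly what the $h_a$ did. Then $G_w$ and $H_w$ change by $O(1/B)$, and by Theorem (2.1) the cycle survives for large $B$. On every converted link, $\Phi_a/\phi_a\to1$ as $B\to\infty$.

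In (a), sufficiency follows from Theorems (1.1) and (1.2). If $\lambda>\lambda_k$, a BPR link of range $[1,\lambda]$ is not admissible. Theorem (2.3) and the conversion then give a cycle on a network with $\Phi_a\le\lambda\phi_a$ on all links.

For (b), it is enough to find a productive loop for $c'(z)=1+z^k$ and $I=[0,1]$. Let $M$ be large, and put $\epsilon=1/M$ and $P=M+2$.

Take $z_0=0$ and $u_0=1+\epsilon/\theta$. Since $c''(0)=0$, we have $\Psi(0,u_0)=1$. As $M\to\infty$, $\Psi(z,u_0)\to(1-\theta/k)z$ uniformly on compact subsets of $(0,1]$. Hence

$$z_1:=\Psi^s(0,u_0)\ \longrightarrow\ \zeta:=(1-\theta/k)^{s-1}>0 .$$

Let $z_1>z_2>\dots>z_{M+1}=0$ be equally spaced, and put $z_P=0$, $u_{P-1}=0$. It remains to find $u_1,\dots,u_M$.

The function $F(z)=c'(z)+\epsilon z$ is convex, with positive derivative. Suppose $F(z)\ge u$ and put $z'=\Psi(z,u)$. Since $\theta\le1$,

$$z\ge z'\ge z-\frac{F(z)-u}{F'(z)},\qquad\text{and so}\qquad F(z')\ge F(z)+F'(z)(z'-z)\ge u .$$

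Thus repeated steps at such a price never raise the load.

For $1\le n\le M$, let $u_n^-$ be the right side of (2.12). It is less than $F(z_n)$, and $\Psi(z_n,u_n^-)=z_{n+1}$. Consequently

$$\Psi^s(z_n,u_n^-)\le z_{n+1}<z_n=\Psi^s\big(z_n,F(z_n)\big).$$

By continuity, some $u_n\in[u_n^-,F(z_n)]$ satisfies $\Psi^s(z_n,u_n)=z_{n+1}$. This gives (2.3), with $u_n=c'(z_n)+O(1/M)$ uniformly for $1\le n\le M$. Finally,

$$\sum_nu_n(z_{n+1}-z_n)\ \longrightarrow\ \zeta-\int_0^\zeta(1+z^k)\,dz=-\frac{\zeta^{k+1}}{k+1}<0 .$$

The loop is therefore productive for large $M$. Q.E.D.

### 2.5. Comparison With the Earlier Condition

For BPR networks and $\theta=s=1$, the bounds on $\Phi_a/\phi_a$ are as follows.

| Exponent $k$ | Bound from (0.1) | Exact bound $\lambda_k$ |
|---|---|---|
| 2 | $2$ | $4$ |
| 3 | $\sqrt2\approx1.414$ | $\sqrt{10}-1\approx2.162$ |
| 4 | $2^{1/3}\approx1.260$ | $\approx1.711$ |

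Here $\lambda_4-1$ is the positive root of $t^3+5t^2+10t=10$.

**REMARK (2.1):** On a pair with two disjoint paths, the operators $E_{dsj}$ and $E_{ndsj}$ of [1] give the same result, namely the minimizer of the local quadratic model. Our cycles with $\theta=s=1$ are thus cycles of both operators, on networks which are simple in the sense of [1]. All paths of the graph are allowed in these networks, so generating further paths changes nothing.

**REMARK (2.2):** The criterion is exact as a condition on links which must guarantee convergence in all networks. It is not necessary for a particular network (appendix II). Our cycles use many pairs and a specially chosen order, and the network depends on $\theta$ and $s$. They do not apply to random orders or to methods with a line search. We also leave open the borderline case of admissible networks which satisfy neither hypothesis of Theorem (1.2). That case cannot occur when all marginal costs are convex.

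## 3. Appendix I. A Pattern at Which the Operator Is Discontinuous

Take one pair joined by three disjoint paths, each consisting of two links of cost $x^2/4$. The marginal cost of each path equals its flow. Let $\theta=s=1$.

As $t\to0^+$, the patterns $(4,1-t,1+t)$ and $(4,1+t,1-t)$ have the same limit. Their images under $E$ tend to $(5/2,5/2,1)$ and $(5/2,1,5/2)$ respectively. No rule for breaking ties therefore makes $E$ continuous, even for quadratic costs.

## 4. Appendix II. Networks on Which the Operator Converges Without the Link Condition

**THEOREM (II.1):** *Suppose that there is one pair, that its allowable paths are disjoint, and that every $c_a'$ is strictly convex. If $0<\theta\le1$, then $E$ converges.*

This includes parallel routes made of BPR links, which are not admissible.

**PROOF:** We may assume that there are at least two paths. Let $d$ be the demand. The marginal cost $\mu_i(f_i)$ of path $i$ is strictly increasing and strictly convex on $[0,d]$. Let $L_n$ be the least marginal cost before step $n$.

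By (1.2), $\delta\mu_q'(f_q)\le\mu_q(f_q)-L_n$. A step of size $\delta>0$ therefore gives

$$\mu_p(f_p+\delta)>L_n,\qquad \mu_q(f_q-\delta)>\mu_q(f_q)-\delta\mu_q'(f_q)\ge L_n. \tag{II.1}$$

Hence $L_n$ is nondecreasing, with some limit $L$. By compactness, for each $\delta_0>0$ the two strict inequalities in (II.1) hold with a fixed positive margin whenever $\delta\ge\delta_0$.

Let $\xi_i$ be the least flow in $[0,d]$ with $\mu_i(\xi_i)\ge L$. Every limit point $f$ of the iterates has $f_i\ge\xi_i$ for all $i$, so $\sum\xi_i\le d$. If equality holds, the iterates converge to $\xi$. This pattern is optimal, since $\mu_i(\xi_i)=L$ whenever $\xi_i>0$.

Suppose instead that $\sum\xi_i<d$. At every step some flow $f_i$ exceeds $\xi_i$ by a fixed positive amount. Hence $\mu_q\ge L+\gamma$ at every step, for a fixed $\gamma>0$. Let $\bar H$ bound the sums $H$, and choose $\delta_0<\theta\gamma/\bar H$ so small that each $\mu_i$ varies by less than $\gamma$ on intervals of length $\delta_0$.

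A step smaller than $\delta_0$ then empties $q$ and leaves its marginal cost above $L$. That path never receives flow again, so there are only finitely many such steps. By the margin in (II.1), every sufficiently late step leaves both of its paths with marginal cost above $L$. It therefore lowers by one the number of paths with marginal cost at most $L$. This cannot continue indefinitely, a contradiction. Q.E.D.
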